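# A Cube-Root Barrier for Value-Biased Certainty Equivalence in Repeated Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a repeated zero-sum matrix game whose parameter lies in a known finite set, Shimkin and Shwartz showed that Certainty Equivalence with a value-biased Maximum Likelihood Estimator keeps the worst-case loss at $O(\log n)$. We study what value biasing can achieve when the entire payoff matrix is unknown, the noise is additive, and the estimator uses a Gaussian likelihood. Consider a generic matrix in which the optimal action of the uninformed player is mixed and leaves some row unused. Every non-randomized value-biased estimator then incurs a loss of order at least $n^{1/3}$, however its bias is tuned to the history. This exponent is attained if the likelihood uses equal variances: with log-likelihood threshold $n^b$, $0<b<1$, the loss of the Shimkin–Shwartz strategy is of order $n^b+n^{(1-b)/2}$, up to a factor $\log n$. Adding a multiple of the value to the log-likelihood, in the manner of Kumar and Becker, cannot do better than order $n^{1/2}$.

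## 1 Introduction

Player 1 repeatedly plays a zero-sum matrix game whose expected payoffs he does not know. He observes both actions and a noisy reward, and his opponent knows the game. His *worst-case loss* is the amount by which the opponent can hold his expected $n$-stage reward below $n$ times the value.

A Certainty Equivalence strategy estimates the game and plays optimally for the estimate. Shimkin and Shwartz [9] proposed the estimate of highest value among the parameters whose log-likelihood is within $\log K_n$ of the maximum. For a finite parameter set and $\sum K_n^{-1}<\infty$, they bounded the loss by $O(\log K_n)$, which favors a small threshold. They also considered the older device of Kumar and Becker [4], in which a value-dependent term is added to the log-likelihood. Asymptotically optimal strategies for the finite model appear in [10]. The treatment of larger parameter sets is raised at the end of [9].

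The case of a completely unknown matrix has since been studied under the name of Nash regret. O'Donoghue, Lattimore and Osband [8] obtained a loss of order $\sqrt n$, up to logarithms, by adding a confidence bonus to each entry. Maiti, Jamieson and Ratliff [6] showed that this algorithm does lose at least order $\sqrt n$ in a fixed $2\times2$ game. Additive value biases have also been applied to games, again with square-root bounds [5, 11]. For bounded rewards, a loss of $O(\log^2n)$ was obtained in [6] for $2\times2$ games and by Zhang [12] in general. Those strategies leave the Certainty Equivalence form and steer the mixed action by explicit feedback from the opponent's actions.

We ask how far value biasing itself can go. Call an estimate *value-biased* if no parameter which is at least as likely has a larger value. Suppose that the likelihood is Gaussian, the true matrix is generic, and its optimal action is mixed and omits some row. We prove the following for estimators that are functions of the history.

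(a) Every value-biased estimator loses at least order $n^{1/3}$.

(b) With equal variances, the estimator of [9] with $\log K_n=n^b$, $0<b<1$, loses order $n^b+n^{(1-b)/2}$, up to a factor $\log n$. Thus $K_n=\exp(n^{1/3})$ attains the best exponent in the whole class.

(c) If the bias is a multiple of the value added to the log-likelihood, the loss is at least of order $n^{1/2}$.

(d) If the variances in the likelihood violate a certain balance condition, every value-biased estimator loses at least order $n^{1/2}$.

We know of no earlier $o(\sqrt n)$ bound for an optimistic Certainty Equivalence strategy in such games, and of no lower bound covering all tunings of the bias.

The results reflect two roles of the bias. It makes player 1 sample rows that he should not use, at a cost that grows with the threshold. It also makes him react when the opponent overplays a column, which limits the opponent's profit from estimation errors. The second role is not needed in the finite-parameter analysis of [9]. With a continuum of parameters it calls for a threshold far above that of a valid confidence region.

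Several ideas are borrowed. Our opponent, who mixes minimax play with best responses, is adapted from [6], where slow reaction is identified as the weakness of entrywise bonuses. Paying for estimation errors out of the opponent's imbalance is the principle behind [6, 12]. Optimism over an ellipsoid is standard for linear bandits [2], and the upper bound begins with the usual optimistic decomposition of the loss [8].

Section 2 gives the model, and Section 3 collects facts on generic games and value-biased estimates. The lower bounds are in Section 4. The upper bound is stated in Section 5 and proved in Section 6. Section 7 lists what remains open.

**Notation:** $\mathcal P(\mathcal I)$ is the set of probability vectors on $\mathcal I$, and $|\cdot|$ is the maximum norm. For a matrix $h$ we write $h(x,y)=\sum_{i,j}x_ih(i,j)y_j$, identifying pure actions with unit vectors. The matrix $(x_iy_j)$ is denoted $x\otimes y$. The letter $C$ stands for positive constants that may change from line to line. They depend only on the true matrix, the noise laws, the nominal variances and, in Sections 5 and 6, the exponent $b$.

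## 2 The Model

The action sets $\mathcal I,\mathcal J$ are finite. A pair $c=(i,j)$ is a *cell*, and $k$ is the number of cells. The parameter set is $\Theta=\mathbb R^{\mathcal I\times\mathcal J}$, and $v(\theta)$ is the value of the matrix game $\theta$, in which player 1 chooses rows and maximizes. For the true parameter $\theta_0$ put $v=v(\theta_0)$ and $d(c)=v-\theta_0(c)$.

At stage $t$ the players simultaneously draw actions, which form a cell $c_t$. The cell and the reward are announced. The $N$-th reward observed in cell $c$ is $\theta_0(c)+\xi_{c,N}$. The noise variables are independent, and identically distributed within each cell. Each noise law is sub-Gaussian, has mean zero and positive variance, and has $0$ in its support. So that the MLE is defined, one preliminary reward from each cell is announced before stage 1.

The worst-case loss of a strategy $\sigma$ of player 1 is
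$$L_n^\sigma(\theta_0)=\sup_\tau E^{\sigma,\tau}_{\theta_0}\sum_{t=1}^n d(c_t).\tag{2.1}$$
As in [9], the strategy $\tau$ of player 2 may depend on $\theta_0$, $\sigma$ and $n$.

Let $N_t(c)\ge1$ be the number of observations of $c$ before stage $t$, and let $T_t=\sum_cN_t(c)=t-1+k$. Let $\hat\theta_t$ be the matrix of sample means, and $e_t=\hat\theta_t-\theta_0$. Write $W_c(N)=\xi_{c,1}+\dots+\xi_{c,N}$. Stage indices are often omitted.

Player 1 uses the Gaussian likelihood with fixed *nominal variances* $s(c)>0$. It is the true likelihood if the noise is Gaussian with these variances. The basic case is standard Gaussian noise with $s\equiv1$. Define
$$\|h\|_t^2=\sum_c\frac{N_t(c)h(c)^2}{s(c)},\qquad w_t(z)^2=\sum_c\frac{s(c)z(c)^2}{N_t(c)}.\tag{2.2}$$
The log-likelihood ratio between $\hat\theta_t$ and $\theta$ is $\frac12\|\theta-\hat\theta_t\|_t^2$. For a probability distribution $z$ on the cells, the Cauchy–Schwarz inequality gives
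$$\sum_cz(c)|h(c)|\le w_t(z)\|h\|_t,\qquad w_t(z)^2\ge\frac{\min_c s(c)}{T_t}.\tag{2.3}$$

**Definition 2.1** An estimate $\bar\theta_t$ is *value-biased* if
$$v(\bar\theta_t)=\max\{v(\theta):\|\theta-\hat\theta_t\|_t\le R_t\},\qquad\text{where } R_t:=\|\bar\theta_t-\hat\theta_t\|_t .$$
A *value-biased strategy* plays at every stage a mixed action $x_t$ that is optimal in such an estimate. Both $\bar\theta_t$ and $x_t$ are measurable functions of the history.

The definition covers the MLE, and every maximizer of a criterion that is strictly increasing in the value and nondecreasing in the likelihood. Two cases are of particular interest.

**Confidence-level scheme** ([9]): $\bar\theta_t$ maximizes $v(\theta)$ over the *likely set* $\{\frac12\|\theta-\hat\theta_t\|_t^2\le\beta_t\}$, where $\beta_t=\log K_t$. Here $R_t=\sqrt{2\beta_t}$, since adding a positive constant to all entries raises the value.

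**Additive scheme** ([4]): $\bar\theta_t$ maximizes $\gamma_tv(\theta)-\frac12\|\theta-\hat\theta_t\|_t^2$. The weight $\gamma_t\ge0$ may depend on the history.

## 3 Preliminaries: Generic Games and Biased Estimates

Call $\theta$ *generic* if the matrix $(\theta(i,j)-v(\theta))$ has exactly one singular square submatrix. Submatrices of size $1\times1$ are counted.

**Lemma 3.1** *Lebesgue-almost every matrix is generic.*

**Proof:** Take a saddle point $(x,y)$. The submatrix of $\theta-v(\theta)$ on their supports is annihilated by $x$ on the left and by $y$ on the right. Its largest square submatrices are therefore singular.

For a square set of cells $Q$, the determinant of $(\theta(c)-u)_{c\in Q}$ is affine in $u$, and its slope is a nonzero polynomial in $\theta$. Its root $u_Q(\theta)$ is a rational function of the entries in $Q$. It depends on each of them, since it equals $(\sum_l1/a_l)^{-1}$ for a permuted diagonal matrix with positive entries $a_l$. Distinct sets $Q$ thus give distinct rational functions, whose values are pairwise distinct for almost every $\theta$. □

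The next lemma is classical in substance [1, 7]. We prove the forms that we need.

**Lemma 3.2** *Let $\theta_0$ be generic. It has a unique saddle point $(x^*,y^*)$, whose supports $\mathcal I^*,\mathcal J^*$ have equal size. Put $B=\mathcal I^*\times\mathcal J^*$ and $z^*=x^*\otimes y^*$. There are constants $\Delta,\delta_0>0$ such that the following hold.*

*(i) $d(i,y^*)\ge\Delta$ for $i\notin\mathcal I^*$, and $d(x^*,j)\le-\Delta$ for $j\notin\mathcal J^*$.*

*(ii) For all mixed actions, $|x-x^*|\le C\max_{j\in\mathcal J^*}d(x,j)$ and $|y-y^*|\le C\max_{i\in\mathcal I^*}|d(i,y)|$.*

*(iii) If $|u-v|\le\delta_0$, then all mixed actions satisfy $|x-x^*|+|y-y^*|\le C\varphi$, where*
$$\varphi=\sum_ix_i|\theta_0(i,y)-u|+\sum_jy_j|\theta_0(x,j)-u|.$$

*(iv) If $h$ vanishes outside $B$ and $|h|\le\delta_0$, then $v(\theta_0+h)\ge v+h(x^*,y^*)-C|h|^2$.*

**Proof:** Every saddle point solves
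$$x_i\,d(i,y)=0,\qquad y_j\,d(x,j)=0\qquad\text{for all } i,j.\tag{3.1}$$
For any mixed actions solving (3.1), the submatrix of $d$ on their supports is annihilated by $x$ and by $y$. If it were not square, it would contain two singular square submatrices. So it is the unique singular one. Its corank is one, since otherwise it would contain a smaller singular submatrix. Hence (3.1) has exactly one solution.

(i) If $d(i,y^*)=0$ for some $i\notin\mathcal I^*$, replacing one row of $B$ by row $i$ gives a second singular submatrix. Columns are treated in the same way.

(ii) Let $D=\max_{j\in\mathcal J^*}d(x,j)$. Then
$$0\le\Delta\sum_{i\notin\mathcal I^*}x_i\le d(x,y^*)\le D.$$
It follows that $|d(x,j)|\le CD$ on $\mathcal J^*$. The restriction of $x$ to $\mathcal I^*$ thus has mass $1-O(D)$ and lies within $CD$ of the left kernel of $d|_B$. That kernel is spanned by $x^*$. The bound for $y$ is symmetric.

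(iii) By compactness and uniqueness in (3.1), we may choose $\delta_0$ so that $|u-v|\le\delta_0$ and $\varphi\le\delta_0$ force $x\ge x^*/2$ and $y\ge y^*/2$. The case $\varphi>\delta_0$ is trivial. Otherwise $|\theta_0(i,y)-u|\le C\varphi$ on $\mathcal I^*$ and $|\theta_0(x,j)-u|\le C\varphi$ on $\mathcal J^*$. Since $\theta_0(x,y^*)\le v\le\theta_0(x^*,y)$, we get $|u-v|\le C\varphi$. Now apply (ii).

(iv) Consider the linear system in $(x,u)\in\mathbb R^{\mathcal I^*}\times\mathbb R$:
$$(\theta_0+h)(x,j)=u\quad(j\in\mathcal J^*),\qquad\sum_ix_i=1.$$
It is nonsingular at $h=0$. Indeed, averaging the homogeneous system with $y^*$ gives $u=0$, and then $x$ is a multiple of $x^*$ with sum zero. For small $h$ the solution satisfies $x_h=x^*+O(|h|)$, so $x_h$ is a mixed action. By (i) it secures $u_h$ against every column. Finally, $u_h=(\theta_0+h)(x_h,y^*)=v+h(x_h,y^*)$. □

All value-biased estimates have the same form.

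**Lemma 3.3** *Let $\bar\theta$ be value-biased with radius $R$, and let $x$ be optimal in $\bar\theta$. There is a $y$ such that $(x,y)$ is a saddle point of $\bar\theta$ and, with $z=x\otimes y$,*
$$\bar\theta(c)=\hat\theta(c)+\alpha\,\frac{s(c)z(c)}{N(c)},\qquad\alpha=\frac R{w(z)}.\tag{3.2}$$
*In the additive scheme, $\alpha=\gamma$.*

**Proof:** Formula (3.2) is trivial if $R=0$, so let $R>0$. By the minimax theorem,
$$F(x'):=\max_{\|\theta-\hat\theta\|\le R}\min_{y'}\theta(x',y')=\min_{y'}f(x',y'),\qquad f(x',y')=\hat\theta(x',y')+R\,w(x'\otimes y').$$
We have $F\le v(\bar\theta)$, with equality at $x$. The map $y'\mapsto w(x\otimes y')$ is a Euclidean norm, hence strictly convex on the simplex. So $f(x,\cdot)$ has a unique minimizer $y$.

Since $\bar\theta(x,y)\ge v(\bar\theta)=f(x,y)$, the matrix $\bar\theta$ maximizes $\theta\mapsto\theta(x,y)$ over the ellipsoid. This gives (3.2).

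By Danskin's theorem [3], a minimum of a smooth function over a compact set may be differentiated at a unique minimizer. The gradient of $F$ at $x$ is therefore $\nabla_xf(x,y)=\bar\theta(\cdot,y)$. As $x$ maximizes $F$ on the simplex, $\bar\theta(i,y)\le\bar\theta(x,y)=v(\bar\theta)$ for all $i$. Thus $(x,y)$ is a saddle point.

In the additive scheme, add a constant $u$ to all entries of $\bar\theta$. The derivative of the criterion at $u=0$ is $\gamma-\alpha\sum_cz(c)$, and it must vanish. □

## 4 Lower Bounds for Value-Biased Strategies

The lower bounds require both a mixed optimal action and a row to be avoided.

**Condition A:** $\theta_0$ is generic, and $2\le|\mathcal I^*|<|\mathcal I|$.

An example is matching pennies with an extra losing row:
$$\theta_0=\frac12\begin{pmatrix}1&-1\\-1&1\\-1&-1\end{pmatrix}.\tag{4.1}$$
If $|\mathcal I|>|\mathcal J|$, Condition A holds for almost every matrix without a pure saddle point.

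**Theorem 4.1** *Assume Condition A, and let $\sigma$ be a value-biased strategy.*

*(i) $\liminf_n n^{-1/3}L_n^\sigma(\theta_0)>0$.*

*(ii) If $\sigma$ uses the additive scheme, then $\liminf_n n^{-1/2}L_n^\sigma(\theta_0)>0$.*

*(iii) If $s(x^*,j)$ is not the same for all $j\in\mathcal J^*$, then $\liminf_n n^{-1/2}L_n^\sigma(\theta_0)>0$.*

*(iv) If $\sigma$ uses the confidence-level scheme with deterministic $\beta_n\uparrow\infty$ and $\beta_n=o(n)$, then*
$$\liminf_{n\to\infty}\frac{L_n^\sigma(\theta_0)}{\beta_{\lfloor n/2\rfloor}+\sqrt{n/\beta_n}}>0 .$$

The idea is that a small loss constrains the multiplier $\alpha_t$ of Lemma 3.3 from both sides. It must be small, or the estimate would favor the rarely sampled unused row. It must also be large, or it could not cancel the sampling error.

Choose distinct $j_1,j_2\in\mathcal J^*$ to maximize $\chi:=s(x^*,j_1)-s(x^*,j_2)$, so that $\chi\ge0$. Fix a row $i_0\notin\mathcal I^*$, and let $U$ be the number of times it is played in the first $n$ stages.

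**Lemma 4.1** *Assume Condition A. There are constants $\delta,C>0$ such that, for every $H>0$, some $\epsilon>0$ has the following property. Let $M=M_n\to\infty$ with $M\le\delta\sqrt n$, and let $n$ be large. If a value-biased strategy has $L_n^\sigma(\theta_0)\le\epsilon M$, then at some history of some stage $t\in[n/2,n]$,*
$$R_t^2\le CM,\qquad\alpha_t\le CR_t\sqrt n,\tag{4.2}$$
$$H\le C+C\,\frac{\alpha_tM}n-\frac{\chi\alpha_t}{\sqrt n}.\tag{4.3}$$
*In the additive scheme, also $\alpha_t\le CM$.*

**Proof:** No constant $C$ below depends on $H$.

*Step 1: The opponent.* Player 2 computes $D_t=\max_{j\in\mathcal J^*}d(x_t,j)$ from the history. If $D_t>n^{-1/2}$, he plays a maximizing column, and we call the stage an *attack*. Otherwise the stage is *quiet* and he plays $y^*$. At a quiet stage, Lemma 3.2(ii) gives
$$|x_t-x^*|\le Cn^{-1/2}.\tag{4.4}$$

The conditional expected loss is at least $d(x_t,y^*)\ge\Delta x_t(i_0)\ge0$ at every stage, and at least $n^{-1/2}$ at an attack. If $A$ is the number of attacks up to stage $n$, then $EA\le\epsilon M\sqrt n$ and $EU\le\epsilon M/\Delta$. Hence
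$$A\le M\sqrt n\quad\text{and}\quad U\le M\tag{4.5}$$
except with probability $\epsilon(1+1/\Delta)$.

By Doob's inequality, except with probability $k/M^2$, the number of plays of each cell stays within $M\sqrt n$ of its compensator up to stage $n$. Together with (4.4) and (4.5), this gives
$$|N_t(c)-tz^*(c)|\le CM\sqrt n\qquad\text{for all } c \text{ and } t\le n.\tag{4.6}$$
Fix $\delta<1/4$ so small that (4.6) implies $N_t(c)\ge z^*(c)n/4$ for $c\in B$ and $t\in[n/2,n]$.

*Step 2: The noise.* Let $\mathcal E$ be the event that the following hold.

- For $c\notin B$ and all $N$, we have $|W_c(N)|/N\le\Delta/2$.
- For $c\in B$ and $z^*(c)n/4\le N\le n$, we have $|W_c(N)|/N\le n^{-1/4}$.
- For the same $c$ and $N$, we have $W_c(N)/N\ge H/\sqrt n$ if $c$ is in column $j_1$, and $W_c(N)\le0$ if $c$ is in column $j_2$.

The first requirement has positive probability for each cell. Indeed, by the strong law there is an $N_0$ such that, with positive probability, $|W_c(N_0+l)-W_c(N_0)|\le(N_0/2+l)\Delta/2$ for all $l$. Independently, with positive probability the first $N_0$ noise variables all lie in $[-\Delta/4,\Delta/4]$.

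By Donsker's invariance principle, the requirements on each cell of $B$ have probability bounded away from zero as $n\to\infty$. The cells are independent, so $P(\mathcal E)\ge2p$ for large $n$, with $p=p(H)>0$.

Take $\epsilon=p/(1+1/\Delta)$. Then $\mathcal E$, (4.5) and (4.6) hold together with positive probability. On this event there is a quiet stage $t\in[n/2,n]$, since $A\le\delta n$. Fix such a stage. Let $x,y,z,\alpha$ be as in Lemma 3.3, and put $\bar v=v(\bar\theta)$. Note that $|\hat\theta|\le C$.

*Step 3: The bias is small.* For $j\in\mathcal J^*$ we have $w(x\otimes j)^2\le C/n$. This is because the cells of $B$ have counts at least $n/C$, while $x_i^2\le C/n$ outside $\mathcal I^*$. By (2.3),
$$\bar v\le\bar\theta(x,j)\le\hat\theta(x,j)+CR/\sqrt n\le v+Cn^{-1/4}+CR/\sqrt n.\tag{4.7}$$

Now add $u\ge0$ to row $i_0$ of $\hat\theta$. The resulting matrix has value at least $u-C$. Since $U\le M$, its distance from $\hat\theta$ in the norm (2.2) is at most $Cu\sqrt M$. Definition 2.1 therefore gives
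$$\bar v\ge R/(C\sqrt M)-C.$$
As $M/n\to0$, comparison with (4.7) yields $R^2\le CM$. The second part of (4.2) follows from (2.3) and (3.2). In particular,
$$\alpha\le Cn^{3/4},\qquad\bar v\le v+Cn^{-1/4},\qquad|\bar\theta(c)-\theta_0(c)|\le Cn^{-1/4}\quad(c\in B).\tag{4.8}$$

In the additive scheme, a bounded $u$ produces a matrix of value at least $\bar v+1$. Comparing its criterion with that of $\bar\theta$ gives $\gamma(\bar v+1)-CM\le\gamma\bar v$. So $\alpha=\gamma\le CM$.

*Step 4: The estimate nearly equalizes the columns.* By (3.2), $\bar\theta\ge\hat\theta$ entrywise. For $j\notin\mathcal J^*$ it follows that
$$\bar\theta(x,j)\ge v+\Delta/2-Cn^{-1/2}>\bar v .$$
Hence $y$ is supported on $\mathcal J^*$.

For $i\in\mathcal I^*$ we have $x_i>0$, so $\bar\theta(i,y)=\bar v$. By (4.8), $|\theta_0(i,y)-\bar v|\le Cn^{-1/4}$. The $x^*$-average of $\theta_0(i,y)$ is $v$, and therefore $|d(i,y)|\le Cn^{-1/4}$ on $\mathcal I^*$. Lemma 3.2(ii) gives
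$$|y-y^*|\le Cn^{-1/4}.\tag{4.9}$$

Consequently $\bar\theta(x,j)=\bar v$ for every $j\in\mathcal J^*$. The entries of $\bar\theta$ in these columns are bounded, because $\bar\theta\ge-C$ and $\bar\theta(i,y)\le\bar v$ for all $i$. By (4.4),
$$|\bar\theta(x^*,j)-\bar v|\le Cn^{-1/2}\qquad(j\in\mathcal J^*).\tag{4.10}$$

*Step 5: The bias must cancel the noise.* By (4.4), (4.6) and (4.9),
$$\frac{z(c)}{N(c)}=\frac1t\Big(1+O\big(n^{-1/4}+M/\sqrt n\big)\Big)\qquad(c\in B).$$
Substituting in (3.2) and using $\alpha\le Cn^{3/4}$, we obtain for $j\in\mathcal J^*$
$$\bar\theta(x^*,j)=v+e(x^*,j)+\frac\alpha t\,s(x^*,j)+O\big(n^{-1/2}+\alpha Mn^{-3/2}\big).$$
Subtract the equation for $j_2$ from that for $j_1$. On $\mathcal E$ we have $e(x^*,j_1)-e(x^*,j_2)\ge H/\sqrt n$. Now (4.10) and $t\le n$ give (4.3). □

**Proof of Theorem 4.1:** In each case we choose $M$ so that the right-hand side of (4.3) is bounded by a constant independent of $H$. Taking $H$ above that constant shows that $L_n^\sigma(\theta_0)>\epsilon M$ for all large $n$.

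(i) Take $M=n^{1/3}$. By (4.2), $\alpha_t\le Cn^{2/3}$.

(ii) Take $M=\delta\sqrt n$ and use $\alpha_t\le CM$.

(iii) Here $\chi>0$. Take $M=\min(\delta,\chi/C)\sqrt n$, with the constant $C$ of (4.3).

(iv) Take $M=\delta\sqrt{n/\beta_n}$ and use $\alpha_t\le C\sqrt{n\beta_n}$. This gives the term $\sqrt{n/\beta_n}$.

For the other term, let player 2 always play $y^*$, so that the loss is at least $\Delta EU$. Since $v(\bar\theta_t)\le\bar\theta_t(x_t,y^*)$ and $\theta_0(x_t,y^*)\le v$,
$$E\sum_{t\le n}\big(v(\bar\theta_t)-v\big)^+\le E\sum_{t\le n}|\bar\theta_t(c_t)-\theta_0(c_t)|\le\sum_c\sum_{N\le n}\Big(C\sqrt{\frac{\beta_n}N}+\frac{E|W_c(N)|}N\Big)=o(n).\tag{4.11}$$

With probability at least $1/2$, all sample means in row $i_0$ stay above a fixed constant forever. Suppose that in addition $U\le\epsilon'\beta_{\lfloor n/2\rfloor}$, for a sufficiently small constant $\epsilon'$. For large $n$ and every $t\in[n/2,n]$, row $i_0$ can then be raised above $v+1$ within the likely set. So $v(\bar\theta_t)\ge v+1$ at all these stages, which by (4.11) has probability $o(1)$. Hence $P\{U>\epsilon'\beta_{\lfloor n/2\rfloor}\}\ge1/3$ for large $n$. □

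**Discussion:** By (iv), the choice $K_n=n^{1+\epsilon}$, which gives a logarithmic loss for finite parameter sets, now loses at least order $\sqrt{n/\log n}$.

These bounds are limitations of the method. For example, in the game (4.1) with noise uniform on $[-\frac12,\frac12]$, the strategy of [12] loses only $O(\log^2n)$.

## 5 The Confidence-Level Scheme with a Large Threshold

The exponent $1/3$ is attained by the estimator of [9], with a polynomial threshold.

**Strategy $\bar\sigma_b$:** Play an optimal action of the confidence-level estimate with $s\equiv1$ and $\beta_t=t^b$.

**Theorem 5.1** *For every generic $\theta_0$ and every $b\in(0,1)$,*
$$L_n^{\bar\sigma_b}(\theta_0)\le C\big(n^b+n^{(1-b)/2}\big)\log n,\qquad n\ge2.$$

Together with Theorem 4.1 this gives the following.

**Corollary 5.1** *Assume Condition A and $s\equiv1$. For $0<b<1$,*
$$\lim_{n\to\infty}\frac{\log L_n^{\bar\sigma_b}(\theta_0)}{\log n}=\max\Big\{b,\frac{1-b}2\Big\}.$$
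*The smallest loss exponent of any value-biased strategy is $1/3$, and $\bar\sigma_{1/3}$ attains it.*

Theorem 5.1 does not require the true variances to be equal. Suppose that Condition A holds and that the noise is Gaussian, with variances unbalanced as in Theorem 4.1(iii). Every value-biased strategy built on the true likelihood then loses at least order $\sqrt n$. The strategy $\bar\sigma_{1/3}$, which ignores the variances, loses $O(n^{1/3}\log n)$.

The following heuristic guides the proof. The usual analysis of optimism bounds the loss by the total bias in the cells played, which is of order $\sqrt{n\beta_n}$. It discards the surplus $v(\bar\theta_t)-v$. When the counts are proportional to $z^*$, however, the bias (3.2) is nearly constant on $B$, and the surplus cancels it to first order. When the counts are unbalanced, the cumulative surplus is the larger of the two. The excess pays for the opponent's use of the sampling error.

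## 6 Proof of Theorem 5.1

Fix a strategy of player 2. Let $\ell_t=C_1\log t$, with $C_1$ so large that
$$P\{\|e_t\|_t^2>\ell_t\}\le2kt^{-3}.\tag{6.1}$$
This is possible by the sub-Gaussian tail bound and a union bound over $c$ and $N\le t$. Call stage $t$ *good* if $\|e_t\|_t^2\le\ell_t$. This is determined by the history, and it implies $|e(c)|\le\sqrt{\ell/N(c)}$. Put
$$\kappa=\frac R{\sqrt T},\qquad\nu=\sqrt{\frac\ell T},\qquad w^*=w(z^*),\qquad r=w^*\sqrt T\ge1,$$
$$S=v(\bar\theta)-v,\qquad S'=\min(S,\delta_0/2).$$
The number $r$ measures the imbalance of the counts. Since $R_t=\sqrt2\,t^{b/2}$, both $\kappa$ and $\nu/\kappa$ tend to zero.

The three lemmas below concern good stages $t\ge t_0$, where $t_0$ is a sufficiently large constant. At such stages $\theta_0$ is in the likely set, so $S\ge0$. We first replace the saddle point of the estimate by the true one.

**Lemma 6.1** *For every cell $c$,*
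$$\bar\theta(c)-\hat\theta(c)-S\le\frac{Rz^*(c)}{N(c)w^*}+\frac{CR^2}{N(c)}-S'.$$

**Proof:** If $S>\delta_0$, the claim follows from
$$\bar\theta(c)-\hat\theta(c)\le\frac R{\sqrt{N(c)}}\le\frac{\delta_0}2+\frac{R^2}{2\delta_0N(c)}.$$

Let $S\le\delta_0$. Take $x,y,z$ from Lemma 3.3 and write $w=w(z)$. Since $\|\bar\theta-\theta_0\|\le2R$, (2.3) gives $\sum_cz(c)|\bar\theta(c)-\theta_0(c)|\le2Rw$. As $(x,y)$ is a saddle point of $\bar\theta$, Lemma 3.2(iii) applies with $u=v(\bar\theta)$ and $\varphi\le4Rw$. Hence $|z-z^*|\le CRw$.

It follows that $z\ge(1-CRw)z^*$ entrywise, and so $w\ge(1-CRw)w^*$. Equivalently, $1/w\le1/w^*+CR$. Therefore
$$\frac{Rz(c)}w\le\frac{Rz^*(c)}w+CR^2\le\frac{Rz^*(c)}{w^*}+CR^2 .$$
Substitute this in (3.2) and use $S\ge S'$. □

**Lemma 6.2** *If $r\le4$, then $S'\ge e(x^*,y^*)+\kappa r-C(\kappa^2+\nu^2/\kappa)$. If $r>4$, then $S'\ge3\kappa$.*

**Proof:** Both right-hand sides are at most $C\kappa<\delta_0/2$, so it suffices to bound $S$. In each case we choose $h$ supported on $B$ with $\theta_0+h$ in the likely set, and apply Lemma 3.2(iv).

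If $r\le4$, then $N(c)\ge T/C$ on $B$. Put
$$h(c)=e(c)+\sqrt{R^2-\ell}\;\frac{z^*(c)}{N(c)w^*}\qquad(c\in B).$$
Then $\|\theta_0+h-\hat\theta\|^2\le(R^2-\ell)+\ell$ and $|h|\le C\kappa$. Moreover,
$$h(x^*,y^*)\ge e(x^*,y^*)+(R-\ell/R)w^*=e(x^*,y^*)+\kappa r-r\nu^2/\kappa .$$

If $r>4$, put $h(c)=\frac72\kappa\,z^*(c)/(N(c)w^{*2})$. Then $\|h\|=\frac72R/r\le\frac78R$, and $\|e\|\le R/8$. Also $h(x^*,y^*)=\frac72\kappa$, and $|h|\le C\kappa$ because $z^*(c)^2/N(c)\le w^{*2}$. Hence $S\ge\frac72\kappa-C\kappa^2\ge3\kappa$. □

We next introduce two potentials, one for the bias and one for the sampling error. Define
$$\bar N=\prod_{c\in B}\Big(\frac{N(c)}{z^*(c)}\Big)^{z^*(c)},\qquad\rho(c)=\frac{N(c)}{z^*(c)T}\le\frac1{z^*(c)}\quad(c\in B),$$
$$\Phi_t=2R\big(\sqrt T-\sqrt{\bar N}\big),\qquad\Gamma_t=\sum_{c\in B}N(c)e(c)\big(\rho(c)-1\big).$$
The inequalities between the weighted harmonic, geometric and arithmetic means give
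$$(w^*)^{-2}\le\bar N\le T.\tag{6.2}$$

Let $g_t$ be the expectation of $\Gamma_{t+1}-\Gamma_t$ given the history and $c_t$. The product $N(c)e(c)$ is a sum of noise variables, and the new one has mean zero. Only the change in $\rho$ contributes, and so
$$g_t=\frac T{T+1}\sum_{c\in B}e(c)\rho(c)\big(\mathbf 1\{c=c_t\}-z^*(c)\rho(c)\big).\tag{6.3}$$

**Lemma 6.3** *Let $X_t=\bar\theta(c_t)-\theta_0(c_t)-S+\Phi_{t+1}-\Phi_t-g_t$, and write $N=N_t(c_t)$. Then*
$$X_t\le\frac{CR^2}N+\frac{C\nu^2}\kappa+\Big(\sqrt{\frac\ell N}-\frac\kappa2\Big)^++\sqrt{\frac\ell N}\,\mathbf 1\{c_t\notin B\}.\tag{6.4}$$

**Proof:** Write $c=c_t$. We bound the contributions of $T$, $\bar N$ and $R$ to $\Phi_{t+1}-\Phi_t$.

First, $2R(\sqrt{T+1}-\sqrt T)\le\kappa$.

Second, by (6.2) and $z^*(c)/w^*\le\sqrt N$,
$$2R\big(\sqrt{\bar N_{t+1}}-\sqrt{\bar N_t}\big)\ge\frac{Rz^*(c)}{w^*}\log\Big(1+\frac1N\Big)\ge\frac{Rz^*(c)}{Nw^*}-\frac RN .$$

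Third, $2(R_{t+1}-R_t)\le bR/t$ by concavity, and (6.2) gives
$$\sqrt{T+1}-\sqrt{\bar N_{t+1}}\le\sqrt T(1-1/r)+T^{-1/2}.$$
The product of these two quantities is at most $b\kappa(1-1/r)+C\kappa/T$.

Each of $R/N$, $\kappa/T$, $\nu/T$ and $\kappa^2$ is at most $R^2/N$. When the three estimates are added to Lemma 6.1, the terms $Rz^*(c)/(Nw^*)$ cancel, leaving
$$X_t\le e(c)-g_t-S'+\kappa+b\kappa(1-1/r)+CR^2/N.\tag{6.5}$$

Suppose that $r>4$. On $B$ we have $|e|\rho\le\nu\sqrt{\rho/z^*}\le C\nu$ entrywise, so $|g_t|\le C\nu\le\kappa/2$. By Lemma 6.2,
$$X_t\le e(c)-\kappa/2+CR^2/N,$$
which implies (6.4).

Suppose that $r\le4$. With sums over $B$, we have $\sum z^*/\rho=r^2$ and $\sum z^*\rho\le1$. Hence
$$\sum z^*\frac{(1-\rho)^2}\rho\le r^2-1\le5(r-1).$$
Thus $|1-\rho|\le C\sqrt{r-1}$ on $B$, where also $|e|\le C\nu$. Replacing $\rho$ and $T/(T+1)$ by $1$ in (6.3) gives
$$\big|g_t-e(c)\mathbf 1\{c\in B\}+e(x^*,y^*)\big|\le C\nu\big(\sqrt{r-1}+1/T\big).$$
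Combining this with (6.5), Lemma 6.2 and $1-1/r\le r-1$,
$$X_t\le e(c)\mathbf 1\{c\notin B\}+\Big[C\nu\sqrt{r-1}-(1-b)\kappa(r-1)\Big]+\frac{C\nu^2}\kappa+\frac{CR^2}N .$$
Since $b<1$, the bracket is at most $C\nu^2/\kappa$. □

It remains to sum over the stages, and we may assume $n\ge t_0$. Put $Y_t=d(c_t)+\Phi_{t+1}-\Phi_t-g_t$. Then
$$E\sum_{t=1}^nd(c_t)\le C+E\sum_{t=t_0}^nY_t+E(\Gamma_{n+1}-\Phi_{n+1}).\tag{6.6}$$

At every stage, $Y_t\le Ct+C\max_c\sup_N|W_c(N)|/N$, and this supremum has a finite second moment. By (6.1) and the Cauchy–Schwarz inequality, the stages that are not good contribute at most $C$ to (6.6).

At a good stage, $X_t-Y_t=\bar\theta_t(c_t)-v(\bar\theta_t)$. This has nonnegative conditional mean, because $x_t$ is optimal in $\bar\theta_t$. We may therefore replace $Y_t$ in (6.6) by the right-hand side of (6.4).

Each pair consisting of a cell and a count occurs at most once along the play. Hence
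$$\sum_{t\le n}\frac{R_t^2}{N_t(c_t)}\le Cn^b\log n,\qquad\sum_{t\le n}\frac{\nu_t^2}{\kappa_t}\le Cn^{(1-b)/2}\log n .$$
For the third term of (6.4), note that $\kappa_t\ge n^{(b-1)/2}/C$ for $t\le n$. For any $u>0$,
$$\sum_{N\ge1}\big(\sqrt{\ell_n/N}-u\big)^+\le\max_{m\ge0}\big(2\sqrt{\ell_nm}-um\big)=\ell_n/u .$$
So this term also sums to at most $Cn^{(1-b)/2}\log n$. The fourth term sums to at most $Z:=2\sum_{c\notin B}\sqrt{\ell_nN_{n+1}(c)}$.

Finally we bound $Z+\Gamma_{n+1}-\Phi_{n+1}$, with all quantities taken at stage $n+1$. Let
$$\zeta^2=\sum_c\Big(\sqrt{N(c)/T}-\sqrt{z^*(c)}\Big)^2,\qquad\zeta\ge0 .$$
By the inequality of arithmetic and geometric means,
$$\sqrt{\bar N/T}\le\sum_{c\in B}z^*(c)\sqrt{\rho(c)}=1-\zeta^2/2 .$$
Thus $\Phi_{n+1}\ge R\sqrt T\,\zeta^2$.

On the other hand, $\sqrt{N(c)}\le\zeta\sqrt T$ outside $B$. On $B$ we have $|\rho(c)-1|\le C\zeta$ and $N(c)|e(c)|\le\sqrt T\|e\|$. Consequently,
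$$Z+\Gamma_{n+1}-\Phi_{n+1}\le\sqrt T\Big(C\big(\sqrt{\ell_n}+\|e\|\big)\zeta-R\zeta^2\Big)\le C\big(\ell_n+\|e\|^2\big)\frac{\sqrt T}R .$$
Since $E\|e\|^2\le\sum_cE\max_{N\le n+1}W_c(N)^2/N\le C\log n$, the expectation is at most $Cn^{(1-b)/2}\log n$. None of the constants depends on the strategy of player 2, and the theorem follows. □

## 7 Concluding Remarks

Two conclusions of the finite-parameter theory change when the matrix is entirely unknown. Under Condition A and with equal nominal variances, the best threshold exponent corresponds to $\log K_n=n^{1/3}$, where a finite parameter set calls for $\log K_n$ of order $\log n$. Also, the confidence-level scheme attains the loss exponent $1/3$, while the additive scheme cannot go below $1/2$.

A factor $\log n$ separates our upper and lower bounds. The constants depend on the true matrix, and non-generic matrices are not treated. Theorem 5.1 covers generic games with a pure saddle point or with no unused row, but we do not claim that it is sharp for them. Randomized estimators and non-Gaussian likelihoods are also outside our results. Theorem 4.1(iii) suggests that the Bernoulli likelihood, whose variance changes with the mean, is typically limited to order $\sqrt n$, but this is not proved here.
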